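# Testing for complete spatial randomness on unknown surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of complete spatial randomness (CSR) on a surface take the surface as known, although in microscopy it is often seen only through the point pattern itself. We determine what is lost when it is unknown. For convex surfaces, with no smoothness assumed, we construct from the events alone a map onto planar windows under which every planar test of CSR is asymptotically valid. The mapped pattern attains the known-surface minimax rate against spatial preference, and the Neyman–Pearson power against weak clustering or regularity. Without convexity there is a phase transition. If the normal of the surface is $\alpha$-Hölder, and the intensity is of order $n$ and has smoothness $s\ge2$, the minimax separation rate is

$$\max\Big\{n^{-\frac{s}{2s+1}},\ n^{-\frac{2\alpha(1+\alpha)s}{(1+2\alpha)s+\alpha}}\Big\}.$$

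Ignorance of the surface therefore leaves the rate unchanged for every such $s$ exactly when $\alpha\ge(\sqrt5-1)/4$.

## 1 Introduction

Functional summary statistics are available for point patterns on the sphere [1, 2]. Ward, Cohen and Adams [3] carried them to bounded convex shapes by mapping the pattern onto the sphere, and obtained a test of CSR. They found that its power falls as the shape elongates, and left non-convex shapes open. Cuevas-Pacheco et al. [4] have since defined $K$-functions on general parametric surfaces, using tangent planes or geodesic balls.

Both approaches need the area element of the surface. In the motivating application, molecules on a cell membrane, this is rarely observed. The bacterial data in [4], for instance, are analysed on a capsule fitted to the same molecules. Any area that a fitted surface misses appears as an excess of events, and membrane topography is known to produce false clustering in this way [5]. We ask whether a departure from CSR can be told apart from a feature of the surface when only the events are observed.

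On a known Euclidean domain, minimax rates for testing homogeneity are classical [6, 7]. Uniformity on an unknown support of full dimension is tested in [8], where there is no area element to learn. The closest work on unknown surfaces concerns estimation [9, 10]. It assumes positive reach, which excludes polyhedra and the rough surfaces considered here. Berenfeld and Hoffmann [9] ask whether the regularity of the support really limits inference about a smoother density. We answer the corresponding question for testing in $\mathbb R^3$.

For convex surfaces our approach rests on the fact that four nearly coplanar events certify that the surface between them is nearly flat. For other surfaces we correct local counts using the slopes of chords between unusually close events. A matching lower bound shows that no other correction gives a better rate.

Several ingredients are borrowed. Local projection onto planes appears in [4] for known surfaces. Close pairs, and conditioning on a sparse design, are used for variance estimation in [11]. Adding area by small wrinkles is the idea of Nash [12], our iteration for their amplitude is modelled on Källén [13], and our measure of flatness is a variant of that of Jones [14].

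Section 2 gives notation and states the problem. Section 3 constructs the map for convex shapes, and Section 4 treats regular and cluster alternatives. Section 5 gives the minimax rates and Section 6 gives examples. Proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb D\subset\mathbb R^3$ be a compact surface with area measure $\lambda_{\mathbb D}$. We write $|\cdot|$ for the Euclidean norm and for planar area, and $B(x,t)$ for a closed ball. Points of a process are called *events*. Let $P_{\mathbb D,f}$ be the law of the Poisson process on $\mathbb D$ with intensity function $nf$. The process is CSR when $f$ is constant. The typical spacing of events is $\delta=n^{-1/2}$.

Fix $L$ larger than a suitable absolute constant. We use three classes.

- $\mathcal C$ consists of the boundaries of convex bodies that lie in $B(0,L)$ and contain a ball of radius $1/L$.
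- For $0<\alpha\le1$, $\mathcal S_\alpha$ consists of the compact surfaces in $B(0,L)$, of any topology, with the following property. Each $x\in\mathbb D$ is the origin of orthonormal coordinates in which $\mathbb D$ coincides, within $B(x,1/L)$, with the graph of a function $u$ satisfying $\nabla u(0)=0$ and $|\nabla u(y)-\nabla u(z)|\le L|y-z|^\alpha$.
- For $s\ge1$, $\mathcal F_s$ consists of the functions $f:\mathbb R^3\to[1/2,2]$ whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$, those of order $k$ being $(s-k)$-Hölder with constant $L$. These functions are uniformly Lipschitz.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $\mathbb D$ or $f$, and $n$ is taken large. The Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, satisfies $\mathrm{TV}\le H$, and $H^2$ is subadditive over products. For Poisson processes with intensity functions $\rho_1,\rho_2$,

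$$H^2\le\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2.\tag{1}$$

### 2.2 Statement of the problem

> We observe a point process $X$ as a finite subset of $\mathbb R^3$. It lies on a surface $\mathbb D$, known only to belong to a class $\mathcal D$. We wish to test
> $$H_0: X\text{ is CSR on }\mathbb D\qquad\text{vs.}\qquad H_1: X\text{ is not CSR on }\mathbb D.$$

For Poisson alternatives, spatial preference is measured by $\Delta(\mathbb D,f)=\inf_{a\in\mathbb R}\|f-a\|_{L^2(\mathbb D)}$. Define

$$R_n(\epsilon)=\inf_{\text{tests}}\Big\{\sup_{\mathbb D\in\mathcal D,\ a\in[1/2,2]}P_{\mathbb D,a}(\text{reject})+\sup_{\mathbb D\in\mathcal D,\ f\in\mathcal F_s,\ \Delta(\mathbb D,f)\ge\epsilon}P_{\mathbb D,f}(\text{accept})\Big\}.$$

Tests may depend on $n$ and on the classes, but not on $\mathbb D$. We call $\epsilon_n$ the *separation rate* if

$$\lim_{K\to\infty}\limsup_nR_n(K\epsilon_n)=0\qquad\text{and}\qquad\lim_{\kappa\to0}\liminf_nR_n(\kappa\epsilon_n)=1.$$

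## 3 Poisson processes on unknown convex shapes

### 3.1 Mapping from $\mathbb D$ to the plane

Set

$$p=1/\log n,\qquad r=\delta\log^2n,\qquad\theta=n^{-1/6}/\log n.$$

Each event is independently declared a *pilot* event with probability $p$.

**Definition 1.** A *certificate* with centre $c$ consists of pilot events $c$ and $x_1,x_2,x_3\in B(c,11r)$ with the following property. If $c'$ is the orthogonal projection of $c$ onto the plane $\Pi$ of the triangle $x_1x_2x_3$, then the triangle contains the disc of radius $4r$ about $c'$, and $|c-c'|\le\theta r$.

By any fixed rule, choose a maximal family of certificates whose centres $c_j$ are at least $r$ apart. Put $\theta_j=|c_j-c_j'|/r$ and define the windows

$$W_j=\{y\in\Pi_j:\ |y-c_j'|\le2r,\ \ |y-c_j|<|y-c_i|-4\theta r\text{ for all }i\ne j\}.$$

The *patch* $\mathbb D_j$ consists of the points of $\mathbb D$ that project into $W_j$ and lie strictly on the same side of $\Pi_j$ as $c_j$. If $c_j\in\Pi_j$, we require instead that they lie in $\Pi_j$.

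Projecting the non-pilot events of each $\mathbb D_j$ onto $W_j$ gives the *mapped pattern* $Y$ on the disjoint union $W$ of the windows. No knowledge of $\mathbb D$ is needed to compute $W$ and $Y$.

### 3.2 Properties of the mapped pattern

**Theorem 1.** *(a) Let $\mathbb D$ be the boundary of any convex body, and let $X$ be CSR on $\mathbb D$ with any intensity $\rho$. Given the pilot events, the total variation distance between $Y$ and CSR on $W$ with intensity $(1-p)\rho$ is at most*

$$\frac14\Big(\rho\sum_j|W_j|\theta_j^4\Big)^{1/2}.$$

*Within each patch, the projection changes distances by a factor of at most $(1+\theta^2)^{1/2}$.*

*(b) Let $X\sim P_{\mathbb D,f}$. Uniformly over $\mathbb D\in\mathcal C$ and $f\in\mathcal F_s$, the pilot events satisfy the following with probability tending to one.*

1. *We have $n\sum_j|W_j|\theta_j^4\lesssim1/\log n$. The conditional law of $Y$ is within $O(\log^{-1/2}n)$ in total variation of the Poisson law on $W$ with intensity $(1-p)nf$.*
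2. *For fixed $R$, the points $x\in\mathbb D$ for which $\mathbb D\cap B(x,R\delta)$ is not contained in one patch have area $O(\log^{-2}n)$.*
3. *For every constant $a$, $\|f-a\|^2_{L^2(\mathbb D)}\lesssim\|f-a\|^2_{L^2(W)}+n^{-1}\log^9n$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Take any Monte Carlo test for planar windows that conditions on the number of events, such as one based on the $F$-, $H$-, $J$- or $K$-function. Applied to $Y$, its conditional level exceeds the nominal level by at most the bound in (a). This holds at every sample size and on every convex shape. Apart from the scalar $\rho$, the bound is observable.

## 4 Regular & cluster processes on unknown convex shapes

We now show that the mapping loses no power against weak interactions between neighbouring events. Let $\Phi$ be a bounded measurable function of finite subsets of $B(0,R)\subset\mathbb R^3$, invariant under orthogonal maps. Assume that for each $k$ the map $(v_1,\dots,v_k)\mapsto\Phi(\{v_1,\dots,v_k\})$ is continuous at almost every $k$-tuple lying in $\mathbb R^2\times\{0\}$. Put

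$$F(X)=n^{-1/2}\sum_{x\in X}\Phi\big(\{(y-x)/\delta:\ y\in X,\ 0<|y-x|\le R\delta\}\big).$$

Let $Q_{\mathbb D}$ be the Gibbs process with density proportional to $e^F$ with respect to $P_{\mathbb D,1}$. The saturation process of Geyer [15] is an example. It is regular or clustered according to the sign of its parameter.

Let $G$ be the same sum computed from $Y$, window by window, minus its mean under CSR on $W$ with intensity $(1-p)n$.

**Theorem 2.** *Uniformly over $\mathbb D\in\mathcal C$, and under both $P_{\mathbb D,1}$ and $Q_{\mathbb D}$,*

$$\log\frac{dQ_{\mathbb D}}{dP_{\mathbb D,1}}=G-k_n(\mathbb D)+o_P(1),$$

*where $k_n(\mathbb D)$ is deterministic. Suppose further that $\operatorname{Var}F$ under $P_{\mathbb D,1}$ is bounded away from zero, and fix $a\in(0,1)$. Reject when $G$ exceeds its $(1-a)$-quantile under CSR on $W$ with intensity $(1-p)n$. This test has level $a+o(1)$, and its power is within $o(1)$ of that of the most powerful level $a$ test of $P_{\mathbb D,1}$ against $Q_{\mathbb D}$.*

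*Proof.* See Appendix B. ∎

The most powerful test is allowed to use $\mathbb D$. Thus neither elongation nor edges cause any asymptotic loss of efficiency against these alternatives.

## 5 Testing for CSR with and without convexity

### 5.1 Separation rates

**Theorem 3.** *(a) For $\mathcal D=\mathcal C$ and $s\ge1$, the separation rate is $n^{-s/(2s+1)}$.*

*(b) For $\mathcal D=\mathcal S_\alpha$, $0<\alpha\le1$ and $s\ge2$, the separation rate is*

$$\epsilon_n=\max\Big\{n^{-\frac{s}{2s+1}},\ n^{-\frac{2\alpha(1+\alpha)s}{(1+2\alpha)s+\alpha}}\Big\}.\tag{2}$$

*The upper bound holds for all $s\ge1$.*

*(c) If tests may use $\mathbb D$, the separation rate over either class is $n^{-s/(2s+1)}$.*

*Proof.* See Appendix C for the upper bounds and Appendix D for the lower bounds. ∎

**Corollary 1.** *For $s\ge2$, knowledge of a surface in $\mathcal S_\alpha$ improves the rate if and only if $\alpha(1+2\alpha)<s/(2s+1)$. It improves the rate for no $s\geq2$ if and only if $\alpha\ge(\sqrt5-1)/4$.*

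*Proof.* Compare the exponents in (2), and let $s\to\infty$. ∎

### 5.2 Test statistic for CSR

Write $\sigma=\delta^\alpha$. A triangle of neighbouring events determines the tangent plane to within an angle of order $\sigma$, so counts projected onto its plane have a relative bias of order $\sigma^2$.

Take coordinates with origin at a vertex of the $j$th such triangle and with the triangle horizontal. Write the events within distance $4\delta$ of the origin as $(x,u(x))$. For $h\le\delta$ define

$$N_j=\frac1\pi\#\{x:|x|\le\delta\},\qquad V_j=\frac1{\pi^2nh^2}\sum_{|x|\le\delta,\ 0<|y-x|\le h}\Big(\frac{u(y)-u(x)}{|y-x|}\Big)^2.\tag{3}$$

The statistic $V_j$ estimates the area hidden by the projection. Our test is a quadratic form in the corrected counts $N_j-V_j/\hat a$, where $\hat a$ estimates the mean of $f$.

The second term in (2) has a simple explanation. Wrinkles of wavelength $h$ can add a proportion $h^{2\alpha}$ to the area. They are seen mainly by the $n^2h^2$ pairs of events closer than $h$, and each pair sees them against an unknown background slope of order $\sigma$.

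## 6 Examples

**Cube.** A certificate whose four events lie on one face has $\theta_j=0$. Under $H_0$ the mapped pattern on its window is then exactly CSR. Only certificates near edges contribute to the bound in Theorem 1(a), and the edges never have to be located.

**Ellipsoid and capsule.** Curvature is bounded, so (5) below gives $\theta_j\lesssim r$. For $\rho\asymp n$, the bound in Theorem 1(a) is $O(n^{-1/2}\log^4n)$.

**Rough membrane.** For $s=2$ the rate on a known surface is $n^{-2/5}$. On an unknown surface it is still $n^{-2/5}$ when $\alpha=1/3$. It is $n^{-5/13}$ when $\alpha=1/4$, and $n^{-22/125}$ when $\alpha=1/10$.

## 7 Discussion & Conclusion

For testing CSR, convexity can asymptotically replace knowledge of the surface. A modest amount of smoothness can do the same against spatial preference. Below the threshold in Corollary 1, a smooth trend on one surface can be indistinguishable from CSR on another, even though it would be detected if the surface were known.

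The results assume exact locations, and localisation error would change them. The tuning constants were chosen for the proofs and have not been assessed by simulation. We have not determined the rate over $\mathcal S_\alpha$ for all $s<2$, nor the weakest detectable interaction on a rough surface.

## Appendix A: Properties of the mapping

Let $K$ be the convex body bounded by $\mathbb D$.

**Lemma 1.** *Over the disc of radius $2r$ about $c_j'$, the surface consists of two disjoint sheets. The sheet through $c_j$ is the graph of a $\theta_j$-Lipschitz function $g$ with $0\le g\le2\theta_jr$, and $\mathbb D_j$ is its part over $W_j$. The patches are disjoint.*

*Proof.* The open disc of radius $4r$ about $c_j'$ lies in $K$. Each normal line through it therefore meets the interior of $K$, and meets $\mathbb D$ at exactly two heights $g^-<g$. Here $g^-\le0\le g$ and $g$ is concave. Orient the normal so that $c_j$ is on the upper sheet. Then $g(c_j')=\theta_jr$, and

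$$g(y)\le g(y)+g(2c_j'-y)\le2\theta_jr.$$

A concave function with this oscillation on the disc of radius $4r$ is $\theta_j$-Lipschitz on the disc of radius $2r$. If $\theta_j>0$, concavity gives $g>0$. If $\theta_j=0$, then $g=0>g^-$. In both cases the definition of $\mathbb D_j$ selects the upper sheet.

A point of $\mathbb D_j$ is within $2\theta r$ of its projection, so it is strictly closer to $c_j$ than to any other centre. ∎

**Proof of Theorem 1(a).** The non-pilot events are independent of the pilot events. By Lemma 1 and the Mapping Theorem [16], $Y$ is conditionally Poisson with intensity $(1-p)\rho(1+|\nabla g|^2)^{1/2}$ on $W_j$. Since $(1+\theta_j^2)^{1/4}-1\le\theta_j^2/4$, the bound follows from (1). The statement on distances is the Lipschitz bound. ∎

Now let $\mathbb D\in\mathcal C$. For $x\in\mathbb D$, take as vertical the direction from the centre of the inscribed ball to $x$. With $r_0=1/(4L)$, the upper sheet over the disc of radius $2r_0$ is the graph of a $4L^2$-Lipschitz concave function, and it contains $\mathbb D\cap B(x,r_0)$. In particular $\lambda_{\mathbb D}(B(x,t))\asymp t^2$ for $t\le r_0$.

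Let $\beta(x)$ be the least $b$ for which some plane $\Pi_x$ through $x$ has the following property: $\mathbb D\cap B(x,20r)$ is within $br$ of $\Pi_x$, and $\Pi_x\cap B(x,20r)$ is within $br$ of $\mathbb D$.

**Lemma 2.** *For $x_0\in\mathbb D$ and $r\le t\le r_0/4$,*

$$\int_{B(x_0,t)}\beta\,d\lambda_{\mathbb D}\lesssim rt,\qquad\text{and hence}\qquad\int_{\mathbb D}\beta\,d\lambda_{\mathbb D}\lesssim r.\tag{4}$$

*Proof.* Write $x=(y,u(y))$ in the chart at $x_0=(y_0,u(y_0))$. Let $k$ be the uniform density on the disc of radius $40r$. The vertical gap between a supporting plane at $x$ and the graph is nonnegative and convex. At any point within $20r$ of $y$, it is at most its average over the disc of radius $20r$ about that point. This is at most four times its average over the disc of radius $40r$ about $y$. Thus $r\beta(x)\le4(u-k*u)(y)$.

Let $\chi\ge0$ be smooth, equal to one within $t$ of $y_0$ and zero beyond $2t$, with $|\nabla^2\chi|\lesssim t^{-2}$. Since $u-k*u\ge0$, the claim follows from

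$$\int\chi\,(u-k*u)=\int(u-u(y_0))(\chi-k*\chi)\lesssim t\cdot(r/t)^2\cdot t^2.\qquad∎$$

We also need an elementary fact. Suppose that a triangle contains a disc of radius $4r$, and that a point $z$ has orthogonal projection $z'$ in the triangle. If the triangle and $z$ lie within $br$ of some plane, where $b\le1$, then

$$|z-z'|\le3br.\tag{5}$$

Indeed, the sine of the angle between the two planes is at most $b/4$, and both $z$ and $z'$ lie in a slab of width $2br$.

**Proof of Theorem 1(b).** Let $E$ be the event that every point of $\mathbb D$ is within $r/10$ of a pilot event. Since $pnr^2=\log^3n$, a union bound over a net gives $P(E)\to1$. We work on $E$.

Call $x$ *flat* if $\beta(x)\le\theta/3$. By (4), the non-flat points have area $O(r/\theta)$.

Let $x$ be flat, and draw in $\Pi_x$ an equilateral triangle with centre $x$ and circumradius $10r$. There are pilot events within $r/5$ of its vertices and within $r/10$ of $x$. Its inradius is $5r$, so by (5) these events form a certificate. By maximality, every flat point is within $1.1r$ of some $c_j$.

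*Part 1.* If $x\in\mathbb D\cap B(c_j,r/3)$, the $j$th certificate lies in $B(x,20r)$, and (5) gives $\theta_j\le3\beta(x)$. These balls are disjoint, so $\sum_jr^2\theta_j\lesssim r$ by (4). Hence

$$n\sum_j|W_j|\theta_j^4\lesssim nr\theta^3=1/\log n.$$

Projection changes the value of $f$ by $O(\theta r)$. This contributes a further $O(n\theta^2r^2)=o(1/\log n)$ in (1).

*Part 2.* Let $x$ be flat, let $c_j$ be a nearest centre, and let $z\in\mathbb D\cap B(x,R\delta)$. Then $z$ projects to within $1.2r$ of $c_j'$, and $z$ is within $\theta r$ of $\Pi_j$ by (5).

The length of the chord of $K$ normal to $\Pi_j$ is a nonnegative concave function on the projection of $K$. It is at least $2/L$ somewhere, and its domain contains the disc of radius $2r$ about the projection of $z$. So the chord through $z$ has length $\gtrsim r$. The upper sheet has height at most $2\theta r$, and therefore $z$ lies on the upper sheet.

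It follows that $z\in\mathbb D_j$ unless $|x-c_i|\le|x-c_j|+8\theta r+2R\delta$ for some $i\ne j$. In that case $x$ is within $O(\delta)$ of the plane bisecting $c_i$ and $c_j$.

Fix the pair $(i,j)$ and one such $x$. All other such points lie in $B(x,3r)$, within $O(\delta)$ of both $\Pi_x$ and the bisector. These two planes are nearly perpendicular, because $c_i$ and $c_j$ are within $\theta r$ of $\Pi_x$. The points therefore lie in a box with sides $O(\delta),O(\delta),O(r)$. Surface area is monotone for nested convex bodies, so their area is $O(\delta r)$. There are $O(r^{-2})$ relevant pairs. The total exceptional area is $O(\delta/r+r/\theta)=O(\log^{-2}n)$.

*Part 3.* Each $W_j$ contains the disc of radius $r/3$ about $c_j'$, and the balls $B(c_j,1.1r)$ cover the flat points. Since $f$ is Lipschitz,

$$\int_{\rm flat}(f-a)^2\lesssim\int_W(f-a)^2+r^2.$$

Take $t=Cr/\theta$ with $C$ large. By (4), the flat points in any ball $B(x,t)$ centred on $\mathbb D$ have area $\gtrsim t^2$. Hence

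$$(f(x)-a)^2\lesssim t^{-2}\int_{{\rm flat}\,\cap B(x,t)}(f-a)^2+t^2.$$

Integrate over non-flat $x$. The first term contributes at most a constant times $\int_{\rm flat}(f-a)^2$. The second contributes $O((r/\theta)^3)=O(n^{-1}\log^9n)$. ∎

## Appendix B: Regular and cluster processes

**Proof of Theorem 2.** We use the Poincaré inequality [16]. For a square integrable functional $A$ of a Poisson process with intensity measure $\mu$,

$$\operatorname{Var}A\le\int\mathbb E(D_xA)^2\mu(dx),$$

where $D_xA$ is the change caused by adding an event at $x$. For $F$, and for $G$ given the pilot events, $\sqrt n|D_xA|$ is at most a constant times one plus the number of events within $2R\delta$ of $x$. Their variances are therefore bounded. The same holds for $G$ under CSR on $W$.

Work first under $P_{\mathbb D,1}$, and let $F_1$ be $F$ evaluated at the non-pilot events. Pilot events have intensity $pn$. Adding a non-pilot event changes $F-F_1$ only if a pilot event lies within $2R\delta$ of it. Thus $\operatorname{Var}(F-F_1)\lesssim p$.

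Condition on pilot events satisfying $E$. By Theorem 1(b), for $x$ outside a set of area $o(1)$, the set $\mathbb D\cap B(x,3R\delta)$ lies in one patch. Both $D_xF_1$ and $D_xG$ depend only on the events in this set.

After centring at $x$ and scaling by $1/\delta$, the projections of these events form a Poisson process of intensity at most $2$ in a fixed disc. Its density with respect to the unit Poisson process is $O(2^N)$, where $N$ is the number of events. The unprojected events differ from the projected ones by displacements of at most $3R\theta$. Almost surely no interpoint distance equals $R$. The continuity assumption and dominated convergence therefore give $n\mathbb E(D_xF_1-D_xG)^2\to0$, uniformly in these $x$. So the conditional variance of $F_1-G$ tends to zero.

If two laws with bounded variances are within $\gamma\le1/2$ in total variation, their means differ by $O(\sqrt\gamma)$. To see this, couple them optimally and note that the difference $Z$ satisfies $(\mathbb EZ)^2\le\gamma\mathbb EZ^2$. By Theorem 1(b), the conditional mean of $G$ therefore tends to zero. Since $F_1$ is independent of the pilot events,

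$$G=F_1-\mathbb EF_1+o_P(1)=F-\mathbb EF+o_P(1),\tag{6}$$

and the first equality also holds conditionally.

Group the terms of $F$ by cubes of side $\delta$. This gives $O(n)$ summands with a dependency graph of bounded degree. Each is bounded by $Cn^{-1/2}$ times a Poisson variable of bounded mean. Splitting them into boundedly many families of independent variables and applying Hölder's inequality gives $\mathbb Ee^{2(F-\mathbb EF)}\lesssim1$. Also $\mathbb Ee^{F-\mathbb EF}\ge1$, so the likelihood ratio is bounded in $L^2$. Hence (6) holds under $Q_{\mathbb D}$ too, which proves the expansion.

A standardised sum of $O(n)$ variables with third absolute moments $O(n^{-3/2})$ and a dependency graph of bounded degree is asymptotically normal [17]. The Neyman–Pearson test therefore rejects when $F-\mathbb EF$ exceeds $z_{1-a}(\operatorname{Var}F)^{1/2}+o(1)$, where $z_{1-a}$ is the normal quantile. By the conditional form of (6) and Theorem 1(b), the critical value for $G$ has the same expansion. The two tests agree with probability tending to one under $P_{\mathbb D,1}$, and hence under $Q_{\mathbb D}$. ∎

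## Appendix C: Upper bounds

Let $\epsilon$ be the claimed rate and $\ell=\epsilon^{1/s}$. Note that $\epsilon/\delta$ grows like a power of $n$. Let $\mathcal P$ be the space of functions that are polynomials of degree less than $s$ on each cube of a grid of side $\ell$. Every $f\in\mathcal F_s$ is uniformly within $O(\epsilon)$ of $\mathcal P$, and $O(\ell^{-2})$ cubes meet $\mathbb D$ or $W$.

Let $U,U'$ be independent copies of a vector of dimension $M\lesssim\ell^{-2}$, with mean $\mu$ and covariance at most $vI$. Then $T=\langle U,U'\rangle$ has mean $|\mu|^2$ and variance at most $2v|\mu|^2+v^2M$. Suppose that

$$v/\ell\lesssim\epsilon^2,\qquad|\mu|\lesssim\epsilon\text{ under }H_0,\qquad|\mu|\ge c\Delta(\mathbb D,f)-C\epsilon.\tag{7}$$

By Chebyshev's inequality, rejecting when $T>K\epsilon^2$ separates $H_0$ from $\Delta\ge K\epsilon$ with errors that vanish as $K\to\infty$. It remains to construct $U$ and $U'$.

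### C.1 Convex surfaces and known surfaces

By Theorem 1(b), we may treat $Y$ as Poisson with intensity $(1-p)nf$ on $W$. Split it at random into halves of intensity $n'f$. Let $(e_i)$ be an orthonormal basis for the orthogonal complement of the constants in $\mathcal P$, viewed in $L^2(W)$. Put $U_i=\sum_ye_i(y)/n'$, summed over one half, and define $U'$ from the other half.

Then $\mu_i=\int_We_if$ and $v=2/n'$. Conditions (7) follow from $n\ell\epsilon^2=1$ and part 3 of Theorem 1(b). For a known surface, use $\mathbb D$ and $X$ in place of $W$ and $Y$.

### C.2 Surfaces in $\mathcal S_\alpha$

We may assume $\alpha\le1/2$. The Hölder bound is only used at small distances, and (2) does not depend on $\alpha$ for $\alpha\ge1/2$. Split $X$ at random into four parts, and rename $n/4$ as $n$. Put $h=\min(\delta,\epsilon^{1/(2\alpha)})$. By (2),

$$\sigma^4+\delta\log n+h^{2\alpha}\lesssim\epsilon.$$

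*Triangles.* From the first part choose a maximal family of triangles with sides in $[\delta,3\delta/2]$ whose marked vertices $c_1,\dots,c_m$ are more than $8\delta$ apart.

A ball of radius $2\delta$ centred on $\mathbb D$ contains a triangle with such sides with probability bounded below. When it does, some $c_j$ is within $10\delta$ of its centre. Disjoint balls are independent. A binomial tail bound and a union bound over a net now show that, with probability tending to one, every ball of radius $\delta\log n$ centred on $\mathbb D$ contains $\gtrsim\log^2n$ of the $c_j$.

Condition on such an outcome. Then $m\asymp n$. Put $f_j=f(c_j)$ and $\bar f=m^{-1}\sum f_j$. Averaging over these balls gives

$$\Delta(\mathbb D,f)^2\lesssim m^{-1}\sum_j(f_j-\bar f)^2+\delta^2\log^2n.\tag{8}$$

The vertices of the $j$th triangle are within $O(\delta\sigma)$ of the tangent plane at $c_j$, and its angles are bounded below. So over its plane, $\mathbb D\cap B(c_j,4\delta)$ is the graph of a function $u$ with $|\nabla u|\lesssim\sigma$ and a uniformly $\alpha$-Hölder gradient.

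*Moments.* Compute (3) from any other part. Let $A_j=O(\sigma^2)$ be the average of $|\nabla u|^2/2$ over $|x|\le\delta$. Expanding the area element gives

$$\mathbb EN_j=f_j(1+A_j)+O(\sigma^4+\delta),\qquad\operatorname{Var}N_j\lesssim1.$$

For $0<|w|\le h$, the slope of the chord from $x$ to $x+w$ is the average of $g=\nabla u\cdot w/|w|$ along the segment. Its square differs from the average of $g^2$ by the variance of $g$ along the segment, which is $O(h^{2\alpha})$.

Now average over $|x|\le\delta$. Translating this disc by at most $h$ changes the average of $g^2$ by $O(\sigma^2h/\delta)$, and this is $O(h^{2\alpha})$ because $\alpha\le1/2$. Averaging over the direction of $w$ and using Campbell's formula gives

$$\mathbb EV_j=f_j^2A_j+O(\sigma^4+\delta+h^{2\alpha}).$$

Only pairs sharing one or two events contribute to the variance, so

$$\operatorname{Var}V_j\lesssim\frac{\sigma^4}{n^2h^4}\big(n^2\delta^2h^2+n^3\delta^2h^4\big)\lesssim\frac{\sigma^4}{nh^2}.$$

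*The test.* Let $\hat a$ be the mean of the $N_j$ from the second part, truncated to $[1/2,2]$. With probability tending to one, $|\hat a-\bar f|\lesssim\sigma^2+\delta\log n$. Condition on such a value. The variables $Z_j=N_j-V_j/\hat a$ from the third part are independent, and

$$\mathbb EZ_j=f_j+O(\sigma^2|f_j-\bar f|+\epsilon).$$

Let $U$ be the orthogonal projection of $m^{-1/2}(Z_j)_j$ onto the orthogonal complement of the constants in $\{(q(c_j))_j:q\in\mathcal P\}$. Obtain $U'$ from the fourth part.

The last two conditions in (7) follow from (8), since $\sigma\to0$. Also $v\lesssim n^{-1}+\sigma^4/(n^2h^2)$. So the first condition follows from

$$n\epsilon^{2+1/s}\ge1\qquad\text{and}\qquad n^{2+2\alpha}\epsilon^{2+1/\alpha+1/s}\ge1.$$

Both hold by (2). ∎

## Appendix D: Lower bounds

Symbols introduced here are local to this appendix. Fix a smooth convex surface $\mathbb D_0$ with a flat face whose interior contains $Q=[-2,2]^2$. For large $L$ it belongs to $\mathcal C$ and $\mathcal S_\alpha$. It remains in $\mathcal S_\alpha$ if $Q$ is replaced by the graph of a function supported inside $Q$ whose gradient is uniformly small and has $\alpha$-Hölder constant at most one.

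Given $\epsilon$, put $\ell=\epsilon^{1/s}$. Place $\lfloor1/\ell\rfloor^2$ disjoint square cells of side $\ell$, with centres $x_k$, in $[0,1]^2$. Fix a nonzero smooth $\psi:\mathbb R^2\to[0,1]$ supported in $B(0,1/4)$. For independent uniform signs $\eta_k$, set

$$\psi_\eta(x)=\kappa\sum_k\eta_k\psi\big((x-x_k)/\ell\big),\qquad f_\eta=1+\epsilon\psi_\eta.$$

Extend $f_\eta$ by a fixed smooth vertical cutoff, so that it is independent of height near $Q$ and equals one on the rest of the surface. For small $\kappa$ we have $f_\eta\in\mathcal F_s$, and $\Delta\gtrsim\kappa\epsilon$ on all the surfaces just described. We write $\eta=0$ for the null hypothesis.

It suffices to make the mixture over $\eta$ lie within $O(\kappa^2)+o(1)$ in total variation of a mixture of CSR laws. Events on the rest of the surface have the same law throughout and are ignored.

### D.1 The known-surface bound

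This is the argument of [6]. Take $\epsilon=n^{-s/(2s+1)}$, so that $n\epsilon^2\ell=1$, and use the surface $\mathbb D_0$. With $\eta'$ an independent copy of $\eta$, the mixture satisfies

$$1+\chi^2=\mathbb E\exp\Big(n\epsilon^2\int\psi_\eta\psi_{\eta'}\Big)\le\cosh(C\kappa^2\ell)^{1/\ell^2}\le e^{C'\kappa^4}.$$

This proves all the lower bounds except the second term of (2).

### D.2 Scales

Assume now that $s\ge2$ and $\alpha(1+2\alpha)<s/(2s+1)$. In particular $\alpha<1/3$. Put

$$b=\frac{1+\alpha}{1+2\alpha+\alpha/s},\qquad h=n^{-b},\qquad\tau=h/\delta,\qquad\epsilon=h^{2\alpha}=\sigma^2\tau^{2\alpha}=\sigma^{4b}.$$

Then $\epsilon$ is the second term of (2), and

$$n\tau^{2+4\alpha}=1/\ell,\qquad3/4<b<1,\qquad\delta/\ell\le\sigma^2.\tag{9}$$

The identity and $b<1$ are direct. The other two claims are equivalent to $\alpha(2+3/s)<1$ and $\alpha+2\alpha b/s\le1/2$. For $\alpha\le1/4$, both follow from $s\ge2$. For $\alpha>1/4$, our assumption gives

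$$\alpha\Big(2+\frac3s\Big)<\frac3{1+2\alpha}-4\alpha<1,\qquad\alpha+\frac{2\alpha b}s<\alpha+\frac1{2s+1}<1-\alpha-4\alpha^2<\frac12.$$

Since $\ell\ge\sigma^{2b}$, each of the following is bounded by a negative power of $n$:

$$n\tau^4=n^{3-4b},\qquad\frac{\sigma^4}{\ell},\qquad\frac{\tau^{4\alpha}}\ell\le\sigma^{6b-4},\qquad n^2h^2\sigma^2\epsilon=\frac{\sigma^6}{\epsilon\ell}\le\sigma^{6-6b}.\tag{10}$$

### D.3 Construction of the random surfaces

We replace $Q$ by the graph of

$$u_\eta(x)=m(x)+h^{1+\alpha}a_\eta(x)V(x/h).$$

The wrinkles $V$ will compensate for $f_\eta$ by changing the area. The background $m$ will hide them.

*Background.* Let $\varphi$ be smooth, equal to one on $B(0,2)$ and supported in $B(0,3)$. Put

$$m(x)=c_0\sum_{r,z}r^{1+\alpha}\,\Big\langle\xi_{r,z},\Big(1,\frac{x-z}r\Big)\Big\rangle\,\varphi\Big(\frac{x-z}r\Big).$$

Here $r$ ranges over the numbers $2^{-i}\delta$ in $[h,\delta]$, and $z$ over $r\mathbb Z^2\cap[-3/2,3/2]^2$. The $\xi_{r,z}$ are independent, with density $q_0(t)\propto\exp(-1/(1-|t|^2))$ on the unit ball of $\mathbb R^3$.

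Summing over scales gives $h^i|\nabla^{i+1}m|\lesssim\sigma$ for each $i\ge0$. It also shows that $\nabla m$ has $\alpha$-Hölder constant $O(c_0)$.

*Wrinkles.* For a large integer $N$, let $w_1(t)=\cos^N(\pi t/(N+1))$ on $|t|\le(N+1)/2$, and zero elsewhere. Put $w(y)=w_1(y_1)w_1(y_2)$ and

$$V(y)=c_0\sum_{j\in\mathbb Z^2}\zeta_jw(y-j),$$

with independent uniform signs $\zeta_j$. On the support of $w_1$, both $w_1^2$ and $(w_1')^2$ are trigonometric polynomials of degree at most $N$ and period $N+1$. Their sums over integer translates are therefore constant. Hence $\gamma=\mathbb E|\nabla V|^2/2>0$ and $\gamma'=\mathbb EV^2/2$ are constants, and $\mathbb E[V\nabla V]=0$. We take $\kappa\le\gamma/2$.

Let $a_0$ be a fixed smooth cutoff, supported inside $Q$ and equal to one near $[0,1]^2$. Write

$$J_\eta=(1+|\nabla u_\eta|^2)^{1/2},\qquad\Lambda=\mathbb E_\zeta J_0.$$

We say that a function is $O^*(\omega)$ if it is $O(\omega)$ together with its derivatives in $x/h$ and in any one coefficient $\xi_{r,z}$, up to a fixed order. Only boundedly many derivatives are lost below. We choose $N=N(\alpha)$ so that at least ten remain.

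**Lemma 3.** *There is an amplitude $a_\eta$, not depending on $\zeta$, such that*

$$f_\eta\,\mathbb E_\zeta J_\eta=\Lambda+O(n^{-2}).\tag{11}$$

*It equals $a_0$ outside the support of $\psi_\eta$, and on $[0,1]^2$,*

$$a_\eta=(1-\psi_\eta/\gamma)^{1/2}+O^*(\sigma^2).\tag{12}$$

*Its value at $x$ depends on $\xi$ only through derivatives of $m$ at $x$.*

*Proof.* For an amplitude $a$, the gradient of the surface is $\nabla m+\sqrt\epsilon\,(a\nabla V+Vh\nabla a)$, with $V$ and $\nabla V$ evaluated at $x/h$. The second term has mean zero. The function $(1+|y|^2)^{1/2}-1-|y|^2/2$ vanishes to fourth order at zero, and $\epsilon\le\sigma^2$. Taylor's formula therefore gives, on $[0,1]^2$,

$$\frac{f_\eta\mathbb E_\zeta J-\Lambda}\epsilon=\psi_\eta+\gamma(a^2-1)+\gamma'|h\nabla a|^2+\sigma^2\mathcal R(x,a,h\nabla a).$$

Here $\mathcal R$ and its derivatives in its last two arguments are $O^*(1)$ on bounded sets, and $\mathcal R(x,1,0)=0$ where $\psi_\eta(x)=0$. The right side equals $\gamma(a^2-\mathcal T(a)^2)$, where

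$$\mathcal T(a)=\Big(1-\gamma^{-1}\big[\psi_\eta+\gamma'|h\nabla a|^2+\sigma^2\mathcal R(x,a,h\nabla a)\big]\Big)^{1/2}.$$

Start from $a^{(0)}=(1-\psi_\eta/\gamma)^{1/2}$. By (9), $h\nabla a^{(0)}=O^*(\sigma^2)$, and so $\mathcal T(a^{(0)})=a^{(0)}+O^*(\sigma^2)$.

If $a$ and $a'$ are both $a^{(0)}+O^*(\sigma^2)$, and $a-a'=O^*(\omega)$, then $\mathcal T(a)-\mathcal T(a')=O^*(\sigma^2\omega)$ with one derivative lost. Since $\sigma^2=n^{-\alpha}$, iterating $\lceil2/\alpha\rceil$ times gives (11) and (12). The iteration is local, and it preserves the value one outside the support of $\psi_\eta$. ∎

The wrinkle term has gradient $O(c_0h^\alpha)$ and Hessian $O(c_0h^{\alpha-1})$. For small fixed $c_0$, all our surfaces therefore belong to $\mathcal S_\alpha$.

### D.4 The horizontal positions

Let $\mathcal X\subset Q$ be the horizontal positions of the events, and let $P_\eta$ be the law of $(\xi,\zeta,\mathcal X)$. Define a second law $\tilde P_\eta$ in three steps. Draw $\xi$ as before. Draw $\mathcal X$ as a Poisson process of intensity $n\Lambda$. Draw the finitely many relevant signs with weights proportional to $\prod_{x\in\mathcal X}J_\eta(x)$. Then

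$$\frac{dP_\eta}{d\tilde P_\eta}=\exp\Big(n\int_Q(\Lambda-f_\eta J_\eta)\Big)\cdot\mathbb E_\zeta\prod_{x\in\mathcal X}\frac{f_\eta J_\eta}\Lambda(x).$$

We show that both factors tend to one in $P_\eta$-probability.

Given $\xi$, the exponent has mean $O(1/n)$ by (11). Changing one sign alters $J_\eta$ by $O(\sigma\sqrt\epsilon)$ on an area $O(h^2)$, and there are $O(h^{-2})$ signs. By the Efron–Stein inequality, the exponent has variance $O(n^2h^2\sigma^2\epsilon)$. This tends to zero by (10).

Fix $h'=n^{-b'}$ with $3/4<b'<b$. Let $\mathcal G$ be the event that no point of $\mathcal X$ has two others within distance $h'$. Its complement has probability $O(n^3h'^4)=o(1)$.

The value $J_\eta(x)$ involves only signs $\zeta_j$ with $|hj-x|=O(h)$. On $\mathcal G$, the second factor therefore splits over single events and pairs at distance $O(h)$. A single event contributes $1+O(n^{-2})$, and a pair contributes $1+O(\sigma^2\epsilon+n^{-2})$. There are $O_P(n)$ events and $O_P(n^2h^2)$ pairs. By (10), this factor also tends to one.

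Thus $\mathrm{TV}(P_\eta,\tilde P_\eta)\to0$ uniformly in $\eta$, including $\eta=0$. We work from now on under $\tilde P_\eta$ and on $\mathcal G$. The law of $(\xi,\mathcal X)$ no longer depends on $\eta$, so only the heights can carry information.

### D.5 Factorisation of the heights

For $x\in\mathcal X$, let $d_1(x)$ and $d_2(x)$ be the distances to the nearest and second nearest other events, truncated at $\delta$. Then $|d_2(x)-d_2(y)|\le|x-y|$.

Join $x$ and $y$ if $|x-y|\le\max(d_2(x),d_2(y))/100$. This implies $|x-y|\le\min(d_2(x),d_2(y))/99$, so each event has at most one partner. Hence $\mathcal X$ splits into *groups* of one or two events, and distinct groups are at least $h'/100$ apart. Call a group *active* if it meets the common support of the $\psi_\eta$, $\eta\ne0$.

For an active group $C$, choose $x_C\in C$. Let $e_C$ be its distance to $\mathcal X\setminus C$, truncated at $\delta$. Then $e_C\asymp d_2(x_C)$, and for a single event $e_C=d_1(x_C)$. Choose a dyadic scale $r\in(e_C/20,e_C/10]$ and a point $z\in r\mathbb Z^2$ within $r$ of $x_C$. This scale occurs in $m$ because $h'\gg h$. Put $t_C=\xi_{r,z}$.

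The function $\varphi((x-z)/r)$ equals one on $C$ and is supported in $B(x_C,0.4e_C)$. These balls are disjoint, and each contains no event outside its group.

Reveal $\mathcal X$ and all coefficients other than the $t_C$. This can only increase total variation. Since $\Lambda(x)$ depends on $\xi$ only through $\nabla m(x)$, the $t_C$ are conditionally independent, with densities

$$q(t)\propto q_0(t)\prod_{x\in C}\Lambda(x)\,\exp\Big(-n\int_{B(x_C,4r)}\Lambda\Big).$$

As $nr^2\le1$, the function $\log(q/q_0)$ and its derivatives are bounded.

Different groups involve disjoint sets of signs. Given $t_C$, the signs of $C$ have density $\omega=1+O^*(\sigma\sqrt\epsilon)$ with respect to the uniform law, and $\mathbb E_\zeta\omega=1$. The heights of inactive groups are independent of these variables and have the same law for every $\eta$, so we discard them.

Interpolate the wrinkle term on $C$ by the affine function of least slope. Write this function as $c_0r^{1+\alpha}\langle S_\eta,(1,(x-z)/r)\rangle$ with $S_\eta\in\mathbb R^3$. The heights over $C$ are then a fixed function of $t_C+S_\eta$, and we may suppose that this vector is observed. These observations are conditionally independent. Call their densities $p_{C,\eta}$.

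The vector $S_\eta$ is linear in $\zeta$. The wrinkle term is $O(h^{1+\alpha})$ with gradient $O(h^\alpha)$, so

$$S_\eta=O^*(\nu(x_C)),\qquad\text{where}\qquad\nu(x)=\frac{h^{1+\alpha}}{\max(d_1(x),h)\,\max(d_2(x),h)^\alpha}.$$

We have $\nu\le1$ always, and $\nu\le(h/h')^\alpha$ on $\mathcal G$.

Put $A_C=(1-\psi_\eta(x_C)/\gamma)^{1/2}$. By (9) and (12), $a_\eta=A_C+O^*(\sigma^2)$ on $B(x_C,\delta)$. Writing $\nu=\nu(x_C)$, we obtain

$$S_\eta=A_CS_0+O^*(\sigma^2\nu),\tag{13}$$

where $S_0$ does not depend on $t_C$.

### D.6 Linearisation

Let $q'$ be the density of $t_C+\sqrt2S_0$ when the signs are uniform and independent of $t_C$. Since $1/2\le A_C^2\le3/2$,

$$\bar p_{C,\eta}=(1-A_C^2/2)\,q+(A_C^2/2)\,q'$$

is a probability density. It is affine in $\psi_\eta(x_C)$.

**Lemma 4.** *For a constant $C_1$,*

$$H^2(p_{C,\eta},\bar p_{C,\eta})\lesssim(\nu^8+\sigma^4\nu^4+\sigma^2\epsilon\nu^2)\log^{C_1}n+n^{-2},$$

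$$I_C:=\int\frac{(q'-q)^2}{q'+q}\lesssim\nu^4+n^{-2}.$$

*Proof.* Let $\Omega=\{t:1-|t|^2\ge\log^{-2}n\}$. All shifts are bounded by a negative power of $n$, so every density in the lemma gives $\Omega^c$ mass $O(n^{-2})$. For $t\in\Omega$, each derivative of $q$ of fixed order, at any point within $O(\nu)$ of $t$, is bounded by $q(t)$ times a power of $\log n$. We write $\tilde O$ for bounds up to such powers.

Fix $\zeta$. For $0\le\lambda\le1$, the map $t\mapsto t+\lambda S_\eta(t)$ is a diffeomorphism of the unit ball onto its image. Expand the image of the density $q\omega$ to third order in $\lambda$. In the change of variables formula, each derivative in $\lambda$ gains a factor $\tilde O(\nu)$. At $\lambda=1$ the image density on $\Omega$ is therefore

$$\sum_{i=0}^3\frac{(-1)^i}{i!}\nabla^i\cdot\big(q\,\omega\,S_\eta^{\otimes i}\big)+\tilde O(\nu^4q).$$

Here $\nabla^i\cdot$ is the $i$-fold divergence, and the coefficients are identified by integrating against a test function.

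Average over uniform signs. We have $\mathbb E_\zeta\omega=1$ and $\omega-1=O^*(\sigma\sqrt\epsilon)$, while the odd moments of $S_\eta$ vanish. With (13) and $\sqrt\epsilon\le\sigma$, this gives

$$p_{C,\eta}=q+\tfrac12A_C^2\,\Gamma+\tilde O\big((\nu^4+\sigma^2\nu^2+\sigma\sqrt\epsilon\,\nu)q\big),\qquad\Gamma=\nabla^2\cdot\big(q\,\mathbb E_\zeta S_0^{\otimes2}\big).$$

In the same way, $q'=q+\Gamma+\tilde O(\nu^4q)$. These densities are at least $q/2$ on $\Omega$, and the first bound follows. The second follows from

$$\int\frac{\Gamma^2}q\lesssim\nu^4\int\frac{|\nabla^2q|^2}q\lesssim\nu^4,$$

because $\nu^4$ times any power of $\log n$ tends to zero. ∎

### D.7 Completion of the proof

Given $\xi$, the process $\mathcal X$ can be embedded in a planar Poisson process $\mathcal X^*$ of intensity $2n$. Adding events only increases $\nu$. For a typical event of $\mathcal X^*$ and $r_1\le r_2\le\delta$,

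$$P(d_1\le r_1,\ d_2\le r_2)\lesssim(r_1/\delta)^2(r_2/\delta)^2.$$

Summing over dyadic $r_1,r_2\in[h,\delta]$ gives

$$\mathbb E\nu^i\lesssim\sum_{r_1}\Big(\frac h{r_1}\Big)^i\Big(\frac{r_1}\delta\Big)^2\ \sum_{r_2}\Big(\frac h{r_2}\Big)^{i\alpha}\Big(\frac{r_2}\delta\Big)^2.$$

Since $\alpha<1/2$, it follows that

$$\mathbb E\nu^2\lesssim\tau^{2+2\alpha}\log n,\qquad\mathbb E\nu^4\lesssim\tau^{2+4\alpha},\qquad\mathbb E\nu^8\lesssim(\tau^{2+8\alpha}+\tau^4)\log n.\tag{14}$$

Lemma 4, (9), (10) and (14) now give, uniformly in $\eta$,

$$\mathbb E\sum_CH^2(p_{C,\eta},\bar p_{C,\eta})\lesssim\Big(\frac{\tau^{4\alpha}}\ell+n\tau^4+\frac{\sigma^4}\ell\Big)\log^{C_1+1}n+\frac1n\longrightarrow0.$$

We may therefore replace each $p_{C,\eta}$ by $\bar p_{C,\eta}$. Direct calculation gives

$$\int\frac{\bar p_{C,\eta}\,\bar p_{C,\eta'}}{\bar p_{C,0}}=1+\frac{\psi_\eta(x_C)\psi_{\eta'}(x_C)}{2\gamma^2}I_C.$$

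Given the revealed variables, the divergence of the mixture from the null thus satisfies

$$1+\chi^2\le\prod_k\cosh B_k\le\exp\Big(\frac12\sum_kB_k^2\Big),\qquad B_k=\frac{\kappa^2}{2\gamma^2}\sum_{C:\,x_C\in\text{cell }k}I_C.\tag{15}$$

Let $T_k$ be the sum of $\nu^4$ over the events of $\mathcal X^*$ in cell $k$. By (9) and (14), $\mathbb ET_k\lesssim n\ell^2\tau^{2+4\alpha}=\ell$. Hence $\sum_k(\mathbb ET_k)^2\lesssim1$.

For the variances, divide each cell into squares of side comparable to $\delta$. The sum over one square is independent of all but boundedly many others. The probability that a square contains more than $\log n$ events is smaller than every power of $1/n$. The Cauchy–Schwarz inequality, (10) and (14) then give

$$\sum_k\operatorname{Var}T_k\lesssim n\log n\;\mathbb E\nu^8+o(1)=o(1).$$

By Lemma 4, $\mathbb E\sum_kB_k^2\lesssim\kappa^4$. By (15), the conditional total variation distance is at most a constant times $(\sum_kB_k^2)^{1/2}$, so its expectation is $O(\kappa^2)$.

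The mixture of alternatives is therefore within $O(\kappa^2)+o(1)$ of a mixture of CSR laws on surfaces in $\mathcal S_\alpha$. Consequently $R_n(c\kappa\epsilon)\ge1-C\kappa^2-o(1)$, which completes the proof of Theorem 3. ∎
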